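# Asymptotic equivalence and variance stabilization for regular null recurrent Markov models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe on $[0,T]$ a null recurrent process that splits into independent life cycles and depends on an infinite-dimensional parameter. The cycle lengths have regularly varying tails of known index $\alpha\in[0,1)$, and the log-likelihood of a cycle satisfies moment and stability conditions in a Hilbert space. We prove that the model is globally asymptotically equivalent, in Le Cam's sense, to a Gaussian white noise with Mittag-Leffler mixing whose signal is the square root of the cycle density. If moreover the tail constant is the mean of a cycle functional with bounded fourth moment, we construct a variance-stabilizing transform, which makes the law of the noise free of the parameter. The results apply to compactly supported Sobolev perturbations of Bessel-type diffusions, and of symmetric light-tailed random walks in dimension $d\le2$. For Gaussian unit root autoregression they require smoothness $\beta>d/2$, and the local equivalence fails for $\beta<d/2$.

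*Keywords:* deficiency distance; isometric embedding; life cycles; mixed Gaussian white noise; null recurrence; variance-stabilizing transform

## 1. Introduction

### 1.1. Motivation

Since Brown and Low (1996) and Nussbaum (1996), many nonparametric experiments have been shown to be close to a Gaussian white noise in Le Cam's distance $\Delta$. For recurrent processes the results mostly concern the ergodic case: see Grama and Neumann (2006) for autoregression and Dalalyan and Reiß (2006; 2007) for diffusions.

Under null recurrence the information typically remains random in the limit. Regular parametric models are then locally asymptotically mixed normal (Höpfner *et al.* 1990; Höpfner and Zeller 2017). Nonparametric estimators and tests have been studied individually (Karlsen and Tjøstheim 2001; Gao *et al.* 2009).

Delattre and Hoffmann (2002) proposed mixed Gaussian white noise as the nonparametric counterpart of mixed normality. They proved the equivalence in one test case,

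$$
dX_t=f(X_t)\,dt+dW_t, \tag{1}
$$

with $f$ compactly supported and of Sobolev smoothness $\beta>1/2$. Their work raises two questions.

The first is whether the equivalence is a general feature of null recurrence. Their proof depends on Brownian local time. It does not extend to discrete time, to the plane, or to models without a Girsanov likelihood.

The second is whether the approximation can take the plain form "signal plus noise". Their global experiment uses two observations, one of which sets the variance of the other, because the natural equation for a variance-stabilizing transform has no solution. Dalalyan and Reiß (2007, Section 4) meet the same obstacle in the ergodic case.

We answer both questions affirmatively for a general class of regenerative models.

### 1.2. The parametric picture

Suppose that the process is made of independent cycles with law $Q_\theta$ and duration $\zeta$, and that $Q_\theta(\zeta>t)\sim c(\theta)/v(t)$, with $v$ regularly varying of index $\alpha<1$. The number of cycles before time $T$ is approximately $v(T)\Lambda/c(\theta)$ in law, where $\Lambda$ is a Mittag-Leffler variable (Höpfner and Löcherbach 2003). If $I_\theta$ is the Fisher information of one cycle, the total information is therefore about $v(T)\Lambda I_\theta/c(\theta)$.

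A variance-stabilizing transform $\mathcal T$ must thus satisfy

$$
\|D\mathcal T(\theta)u\|^2=I_\theta(u,u)/c(\theta). \tag{2}
$$

In model (1) the right-hand side is $\int u^2m_f$, where $m_f$ is the suitably normalized invariant density. Delattre and Hoffmann show that $D\mathcal T(f)u=m_f^{1/2}u$ is impossible. However, white noise is invariant under rotations, so only the identity of norms (2) is needed.

Twice the root density of a cycle solves (2) without the factor $1/c(\theta)$. Multiplying it by $c(\theta)^{-1/2}$ creates an unwanted term of rank one. We show how to remove this term exactly.

### 1.3. Results

Under Assumptions A and B below, we prove a local equivalence (Theorem 1) and a global equivalence whose signal is the root density of a cycle (Theorem 2). Under the additional Assumption C, Theorem 3 gives an explicit map $\mathcal T$, independent of $T$, such that the whole model is asymptotically equivalent to

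$$
Y(dx)=\mathcal T(\theta)(x)\,dx+\bigl(v(T)\Lambda\bigr)^{-1/2}B(dx),\qquad x\in[0,1]. \tag{3}
$$

The three assumptions hold for model (1) with $\beta>1/2$, for Bessel-type diffusions of every index $\alpha\in[0,1)$, and for the Markov chains on the line and in the plane described in Corollary 2.

The proofs use no structure of the state space. By Itô's representation theorem, a sample of cycles is locally close to a Gaussian regression with a predictable design. We compare this regression with a Gaussian shift, in both directions, at the price of a small fraction of the observations. The randomness of $\Lambda$ then absorbs that price, as it does in Lemma 2 of Delattre and Hoffmann (2002).

Several ingredients have precedents. Martingale embeddings were used for high-dimensional central limit theorems by Eldan *et al.* (2020). The completion of a random design to a deterministic one is due to Dalalyan and Reiß (2006; 2007). Our bias correction combines the golfing scheme of Gross (2011) with the predictable weights of Deshpande *et al.* (2018). The separation of long and short cycles goes back to Csáki *et al.* (1992). One component of $\mathcal T$ plays the role of the twists of Nash (1954).

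### 1.4. Organization of the paper

Section 2 states the assumptions and results. Section 3 gives the local approximation. Section 4 provides a preliminary estimator and constructs $\mathcal T$. The theorems are proved in Section 5, and the comparison for a fixed number of cycles in Section 6. The Appendix treats the estimator and the examples.

## 2. Main results

We write $\delta(\mathbb E,\mathbb F)$ for the deficiency of $\mathbb E$ with respect to $\mathbb F$, that is, the smallest worst-case total variation error with which $\mathbb F$ can be simulated from $\mathbb E$. Its symmetrization is $\Delta$ (Le Cam and Yang 2000). Standard Gaussian white noise on a Hilbert space is denoted by $\dot B$. The constant $C$ may change from line to line.

### 2.1. Statistical model

A cycle is a point of a standard Borel space $\mathcal C$, and has a duration $\zeta\in(0,\infty)$. Under the parameter $\theta$, the cycles $e_1,e_2,\dots$ are independent with law $Q_\theta$. They may be preceded by an independent initial piece $e_0$ of finite duration. Set

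$$
N_T=\min\{k\ge0:\ \zeta(e_0)+\dots+\zeta(e_k)>T\}.
$$

The experiment $\mathbb E^T$ is generated by any observation that is a function of $e_0,\dots,e_{N_T}$ and determines the completed cycles $e_1,\dots,e_{N_T-1}$. The main example is the path of a regenerative process on $[0,T]$, together with its regeneration times.

Let $K(\theta,\theta')=\mathrm E_\theta\log(dQ_\theta/dQ_{\theta'})$.

**Assumption A (regularity).** The parameter set $\Theta$ is a bounded subset of a separable Hilbert space $\mathcal H$, and the laws $Q_\theta$ are mutually absolutely continuous. There are a measurable map $S:\mathcal C\to\mathcal H$ and constants $\varepsilon_0>0$ and $\gamma\in(0,1]$ such that, for all $\theta,\theta'\in\Theta$,

$$
\log\frac{dQ_\theta}{dQ_{\theta'}}=\langle\theta-\theta',S\rangle,\qquad
\mathrm E_\theta e^{\varepsilon_0\|S\|}\le C,\qquad
\|\theta-\theta'\|\le CK(\theta,\theta')^\gamma. \tag{4}
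$$

The law of $e_0$ is uniformly continuous in $\theta$ for the total variation distance.

The set $\Theta$ may be curved in any way. For instance, $\theta$ may be the logarithm of a transition density, viewed as an element of a Sobolev space of continuous functions. The last condition in (4) then follows from an interpolation inequality.

**Assumption B (null recurrence).** There is a positive non-decreasing function $v$ on $[2,\infty)$, tending to infinity and regularly varying of index $\alpha\in[0,1)$, such that

$$
v(t)Q_\theta(\zeta>t)\to c(\theta)\ \text{ for each }\theta,\qquad
\sup_{\theta,\,t\ge2}v(t)\,\mathrm E_\theta\bigl[(1+\|S\|)1_{\{\zeta>t\}}\bigr]<\infty, \tag{5}
$$

and $\inf_\theta c(\theta)>0$.

**Assumption C.** We have $c(\theta)=\mathrm E_\theta w$ for a measurable function $w\ge0$ on $\mathcal C$ with $\sup_\theta \mathrm E_\theta w^4<\infty$.

In the examples, $w$ is a weighted count of the exits from the region where the parameter acts.

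For $\alpha>0$, let $\Lambda$ be the first passage time above $1$ of the driftless subordinator with Lévy tail $x^{-\alpha}$. For $\alpha=0$, let $\Lambda$ be standard exponential. In both cases $\Lambda$ has a positive density on $(0,\infty)$. It is always taken independent of the white noise.

Throughout, $n=v(T)$. We write $q_\theta$ for the density of $Q_\theta$ with respect to a fixed member $\mu$ of the family, and $\psi_\theta=\sqrt{q_\theta}\in L^2(\mu)$.

### 2.2. Local equivalence

Fix $\kappa>0$. For $\theta_0\in\Theta$, put $h_\theta=\log(dQ_\theta/dQ_{\theta_0})$ and

$$
\Theta_T(\theta_0)=\{\theta\in\Theta:\ \mathrm E_{\theta_0}h_\theta^4\le n^{-1-\kappa}\}.
$$

Let $\mathbb F^{T,\theta_0}$ be generated by $\Lambda$ and

$$
Y=h_\theta+\bigl(n\Lambda/c(\theta_0)\bigr)^{-1/2}\dot B\qquad\text{on }L^2(Q_{\theta_0}). \tag{6}
$$

**Theorem 1.** *Under Assumptions A and B, for every $\kappa>0$,*

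$$
\sup_{\theta_0\in\Theta}\Delta\Bigl(\mathbb E^T_{\Theta_T(\theta_0)},\ \mathbb F^{T,\theta_0}_{\Theta_T(\theta_0)}\Bigr)\to0\qquad\text{as }T\to\infty .
$$

### 2.3. Global equivalence

**Theorem 2.** *Under Assumptions A and B, $\mathbb E^T$ is asymptotically equivalent, over all of $\Theta$, to the observation of*

$$
N=n\Lambda/c(\theta)\qquad\text{and}\qquad Y=2\psi_\theta+N^{-1/2}\dot B\quad\text{on }L^2(\mu). \tag{7}
$$

**Theorem 3.** *Under Assumptions A, B and C, there is a map $\mathcal T:\Theta\to L^2[0,1]$, independent of $T$, such that $\mathbb E^T$ is asymptotically equivalent, over all of $\Theta$, to the experiment (3).*

### 2.4. Examples

The starting point and the radius $r>0$ are fixed and known, and $H^\beta$ denotes the Sobolev space of order $\beta$.

**Corollary 1.** *Fix $\alpha\in[0,1)$ and observe on $[0,T]$ the solution of*

$$
dX_t=\Bigl(f(X_t)+\frac{1/2-\alpha}{X_t}1_{\{|X_t|>r\}}\Bigr)dt+dW_t ,
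$$

*where $f$ is supported in $[-r,r]$ and ranges over a ball of $H^\beta(\mathbb R)$, $\beta>1/2$. Then Theorems 1–3 apply, with index $\alpha$.*

For $\alpha=1/2$ this is model (1), and $v(T)\Lambda$ has the law of $\sqrt T\,|\mathcal N(0,1)|$. Thus (3) is the homoscedastic form sought in Remark 3 of Delattre and Hoffmann (2002).

**Corollary 2.** *Let $d\in\{1,2\}$. Observe up to time $T$ a Markov chain on $\mathbb R^d$ of one of the following kinds.*

(a) *$X_{k+1}=X_k+f(X_k)+e^{g(X_k)}\xi_{k+1}$, with independent standard Gaussian vectors $\xi_k$. The vector field $f$ and the scalar function $g$ are supported in $\{|x|\le r\}$ and range over balls of $H^\beta(\mathbb R^d)$, $\beta>d/2$.*

(b) *The transition density is $p(y-x)e^{\theta(x,y)}$. Here $p$ is a known symmetric, continuous, positive density with an exponential moment. The function $\theta$ is supported in $\{|x|,|y|\le r\}$ and ranges over those elements of a ball of $H^\beta(\mathbb R^{2d})$, $\beta>d$, that define a transition density.*

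*Then Theorems 1–3 apply, with $v(T)=\sqrt T$ and $\alpha=1/2$ if $d=1$, and with $v(T)=\log T$ and $\alpha=0$ if $d=2$.*

The cycles of these chains are constructed in Appendix A.3. The construction needs no smoothness, so the next statement makes sense.

**Proposition 1.** *In model (a) with $g=0$ and $0<\beta<d/2$, the conclusion of Theorem 1 fails at the centre $f=0$ for every $\kappa<1$, even if $f$ is also required to be bounded by 1.*

**Remark.** The index $\alpha$ is known and common to all parameters; we do not treat parameters that change it. Proposition 1 concerns discrete time. We make no claim that the condition on $\beta$ in Corollary 1 is optimal.

## 3. Local approximation

"With high probability" means with probability tending to one, uniformly in the parameters involved. All estimators take values in a fixed countable dense subset of $\Theta$.

### 3.1. Consequences of the assumptions

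**Lemma 1.** *Under Assumption A, $k$ independent cycles give an estimator $\theta_1$ such that $\|\psi_{\theta_1}-\psi_\theta\|\le Ck^{-1/6}$ with high probability. The set $\{\psi_\theta\}$ has $\varepsilon$-nets with at most $\exp(C\varepsilon^{-6})$ points, and $\Theta$ is totally bounded.*

*Proof.* We have $K(\theta,\theta')+K(\theta',\theta)=\langle\theta-\theta',\mathrm E_\theta S-\mathrm E_{\theta'}S\rangle$. With the Cauchy–Schwarz inequality, this gives

$$
\|\psi_\theta-\psi_{\theta'}\|^2\le K(\theta,\theta')\le C\|\mathrm E_\theta S-\mathrm E_{\theta'}S\|\le C\|\psi_\theta-\psi_{\theta'}\|. \tag{8}
$$

Also $K(\theta,\theta')\le C\|\theta-\theta'\|$, so $\psi_\theta$ and $\mathrm E_\theta S$ are continuous in $\theta$.

Choose $\theta_1$ such that $\mathrm E_{\theta_1}S$ is within $k^{-1/3}$ of the sample mean of $S$, if there is such a point. Chebyshev's inequality and (8) give the first claim. The divergence between two $k$-fold products is at most $Ck$. By Fano's inequality, a subset of $\{\psi_\theta\}$ separated by a large multiple of $k^{-1/6}$ therefore has at most $e^{Ck}$ points. This gives the nets, and total boundedness follows from (4) and (8). □

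Since $|q_\theta-q_{\theta'}|\le|\langle\theta-\theta',S\rangle|(q_\theta+q_{\theta'})$, Assumption B yields

$$
\int_{\{\zeta>t\}}|q_\theta-q_{\theta'}|\,d\mu\le C\|\theta-\theta'\|/v(t). \tag{9}
$$

Hence $c$ is Lipschitz and bounded. By total boundedness, the convergence in (5) is uniform and $\zeta(e_0)$ is uniformly tight. Karamata's theorem gives $\mathrm E_\theta[\zeta\wedge t]\le Ct/v(t)$.

Now fix a centre $\theta_0$, write $\mathrm E_0=\mathrm E_{\theta_0}$, and for $\theta\in\Theta_T(\theta_0)$ put

$$
\vartheta=\theta-\theta_0,\qquad h=\langle\vartheta,S\rangle,\qquad \varrho=e^h-1,\qquad M=n^{\gamma/4},\qquad L=M^{1/4}.
$$

Since $K(\theta_0,\theta)=-\mathrm E_0h\le n^{-1/4}$, we have

$$
\|\vartheta\|\le C/M. \tag{10}
$$

Call a quantity *negligible* if it is uniformly $O(n^{-p})$ for every $p$. On $\{\|S\|\le L\}$ we have $|h|\le1$ and $|\varrho-h|\le h^2$, for large $T$. By (4), the complement contributes negligibly to the moments below. Using also $\mathrm E_0\varrho=0$, we obtain

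$$
(\mathrm E_0h)^2+\mathrm E_0(\varrho-h)^2+\mathrm E_0\varrho^4\le Cn^{-1-\kappa}. \tag{11}
$$

### 3.2. A fixed number of cycles

Let $\mathbb I_k$ be the experiment given by $k$ independent cycles. For a bounded positive operator $J$ on $\mathcal H$, let $\mathbb N(J)$ be the Gaussian shift $J^{1/2}\vartheta+\dot B$. Let $\Sigma$ be the covariance operator of $S$ under $Q_{\theta_0}$.

**Proposition 2.** *Suppose Assumption A holds, and fix $\eta\in(0,1)$. Over $\Theta_T(\theta_0)$,*

$$
\delta\bigl(\mathbb N((1+\eta)k\Sigma),\mathbb I_k\bigr)\to0,\qquad
\delta\bigl(\mathbb I_k,\mathbb N((1-\eta)k\Sigma)\bigr)\to0,
$$

*uniformly in $\theta_0$ and for $k/n$ in any compact subset of $(0,\infty)$.*

The proof is in Section 6.

### 3.3. Making the number of cycles independent

**Proposition 3.** *Suppose Assumptions A and B hold. There are random integers $N'$, whose law depends only on $(T,\theta_0)$, with $c(\theta_0)N'/n\to\Lambda$ in law, such that the following holds. Over $\Theta_T(\theta_0)$, the experiment $\mathbb E^T$ is asymptotically equivalent to observing $N'$ and the first $N'$ terms of an independent sequence of cycles. Both convergences are uniform in $\theta_0$.*

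*Proof.* Call a cycle *long* if $\zeta>t_T=T/\log n$, and *short* otherwise. Potter's bounds for $v$ give

$$
Q_\theta(\zeta>t_T)\le C(\log n)/n,\qquad n\,\mathrm E_\theta[\zeta\wedge t_T]=o(T).
$$

Take any sequence of parameters along which $c(\theta)\to c$. Then $nQ_\theta(\zeta>xT)\to cx^{-\alpha}$ for $x>0$. With the bound on truncated means, this implies that $T^{-1}\sum_{i\le ns}\zeta(e_i)$ converges to the subordinator with Lévy tail $cx^{-\alpha}$. For $\alpha=0$ the limit jumps from $0$ to $\infty$ at an exponential time of rate $c$. In both cases it almost surely overshoots the level 1 strictly, and $N_T/n\to\Lambda/c$ in law.

The initial piece and the short cycles up to index $N_T$ last $o_P(T)$ in total. So, with high probability, $N_T$ equals the first index $N^*$ at which the long cycles alone have lasted more than $T$. We cap $N^*$ at $\lceil n\log n\rceil$.

Let $\mathcal R$ record $e_0$ and the indices and values of the long cycles up to this cap. Let $N'$ be the number of short cycles before $N^*$; it is a function of $\mathcal R$, and $N^*-N'=O_P(\log n)$. Given $\mathcal R$, the short cycles are independent with law $Q_\theta^s=Q_\theta(\cdot\mid\zeta\le t_T)$.

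By (9) and (10), the law of $\mathcal R$ is within $o(1)$ in total variation of its law under $\theta_0$. Replace it by the latter. For the observation of $\mathcal R$ and the first $N'$ short cycles, the number $N'$ and these cycles are then sufficient. With high probability, the observation in $\mathbb E^T$ is a function of the former and determines the latter. Thus $\mathbb E^T$ is asymptotically equivalent to a sample from $Q_\theta^s$ of independent size $N'$.

It remains to pass between $Q_\theta^s$ and $Q_\theta$. In one direction, replace each long cycle by a draw from $Q^s_{\theta_0}$. In the other, replace each short cycle, with probability $Q_{\theta_0}(\zeta>t_T)$, by a long cycle drawn under $\theta_0$. By (9) and (10), the error per cycle is at most $C(\log n)/(nM)$. The total error tends to zero. □

## 4. Globalization

### 4.1. Preliminary estimator

Let $\mathbb W_k$ be the experiment $\psi_\theta+k^{-1/2}\dot B$.

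**Proposition 4.** *Under Assumption A, there is $\kappa>0$ such that each of $\mathbb I_k$ and $\mathbb W_k$ admits an estimator $\hat\theta$ satisfying, with high probability as $k\to\infty$,*

$$
\int\langle\theta-\hat\theta,S\rangle^4\,dQ_{\hat\theta}\le k^{-1-2\kappa}.
$$

The proof is in Appendix A.1.

### 4.2. The variance-stabilizing transform

Here $\|\cdot\|_p$ is the norm of $L^p(Q_{\theta_0})$, and $\varrho=q_\theta/q_{\theta_0}-1$.

**Proposition 5.** *Under Assumptions A, B and C, there is a map $\mathcal T$ from $\Theta$ to a separable Hilbert space, one component of which is a positive multiple of $\psi_\theta$, with the following property. For every $\theta_0$ there is a linear isometry $U_{\theta_0}$, defined on the centred functions of $L^2(Q_{\theta_0})$, such that*

$$
\bigl\|\mathcal T(\theta)-\mathcal T(\theta_0)-c(\theta_0)^{-1/2}U_{\theta_0}\varrho\bigr\|\le C\|\varrho\|_4^2\qquad\text{whenever }\|\varrho\|_4\le1. \tag{12}
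$$

*Proof.* Attach to the cycle an independent uniform variable $V$ on $[0,1]$, and replace $w$ by $\lfloor w+V\rfloor$. This preserves the mean, so we may assume that $w$ is integer-valued.

Put $p_j=Q_\theta(w=j)$ and $\psi_{\theta,j}=\psi_\theta1_{\{w=j\}}$. We omit the values $j$ with $p_j=0$, which do not depend on $\theta$. By Assumption C, there are numbers $\bar p_j=C(1+j)^{-4}$ with $2p_j\le\bar p_j$ for all $\theta$. Let $\sigma^2=\sum_jj^2\bar p_j$, and let $P$ be the orthogonal projection of $\ell^2$ onto the complement of the vector $(j\sqrt{\bar p_j})_j$. Finally, let

$$
G_j(p)=\int_0^p(1/u-1/\bar p_j)^{1/2}\,du .
$$

*Construction.* For a centred $\varrho\in L^2(Q_{\theta_0})$, write $I=\mathrm E_0\varrho^2$, $\dot p_j=\mathrm E_0[\varrho1_{\{w=j\}}]$ and $\dot c=\sum_jj\dot p_j$. The derivative of $\psi$ in the direction $\varrho$ is $\varrho\psi_{\theta_0}/2$. The table lists four maps and the squared norms of their derivatives at $\theta_0$.

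| Map | Squared norm of the derivative |
|---|---|
| $\mathcal T_1=2\psi_\theta$ | $I$ |
| $\mathcal T_2=(2\psi_{\theta,j}\otimes\psi_{\theta,j}/\sqrt{p_j})_j$ | $2I-\sum_j\dot p_j^2/p_j$ |
| $\mathcal T_3=(G_j(p_j))_j$ | $\sum_j\dot p_j^2/p_j-\sum_j\dot p_j^2/\bar p_j$ |
| $\mathcal T_4=P\,(p_j/\sqrt{\bar p_j})_j$ | $\sum_j\dot p_j^2/\bar p_j-\dot c^2/\sigma^2$ |

For the second line, note that $\mathcal T_2/2$ is the root density of two cycles $e,e'$ that are conditionally independent given a common value $j$ of $w$. Its score is $\varrho(e)+\varrho(e')-\dot p_j/p_j$.

The four lines add up to $3I-\dot c^2/\sigma^2$. The negative term is what will cancel the rank-one error of Section 1.2.

Choose $a>0$ so small that $\phi(c)=(1/c-3a^2)^{1/2}$ is smooth and positive on a compact interval containing $c(\Theta)$. For an integer $m$, put

$$
\mathcal T_5=2m^{-1/2}\phi(c(\theta))\,\psi_\theta^{\otimes m}.
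$$

Since $\varrho$ is centred, its derivative has squared norm $\phi^2I+4\phi'^2\dot c^2/m$. Fix $m$ so large that $4\phi'^2/m<a^2/\sigma^2$ on the interval. Let $\chi$ be a primitive of $(a^2/\sigma^2-4\phi'^2/m)^{1/2}$, and define

$$
\mathcal T=\bigl(a\mathcal T_1,\ a\mathcal T_2,\ a\mathcal T_3,\ a\mathcal T_4,\ \mathcal T_5,\ \chi\circ c\bigr).
$$

The terms in $\dot c^2$ cancel, and the derivative of $\mathcal T$ has squared norm $(3a^2+\phi^2)I=I/c(\theta_0)$. This defines $U_{\theta_0}$.

*Remainders.* The inequality $|\sqrt{1+\varrho}-1-\varrho/2|\le\varrho^2/2$ handles $\mathcal T_1$. The maps $\mathcal T_4$ and $c$ are affine in $\varrho$. The maps $\mathcal T_5$ and $\chi\circ c$ are functions of $(\psi,c)$ with bounded first and second derivatives, and the increment of $(\psi,c)$ is $O(\|\varrho\|_2)$.

For $\mathcal T_2$, the map $F(y)=y\otimes y/\|y\|$ is Lipschitz, homogeneous of degree one and smooth away from zero. Hence

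$$
\|F(y+z)-F(y)-DF(y)z\|\le C\|z\|^2/\|y\|.
$$

Take $y=\psi_{\theta_0,j}$ and $z=\psi_{\theta,j}-y$, so that $\|z\|^2\le p_j\mathrm E_0[\varrho^2\mid w=j]$. By Jensen's inequality the squared remainders sum to at most $C\mathrm E_0\varrho^4$. Since $DF$ is bounded, replacing $z$ by $\varrho y/2$ has a cost of the same order.

For $\mathcal T_3$, we have $0\le G_j'(u)\le u^{-1/2}$ and $|G_j''(u)|\le u^{-3/2}$ on $(0,\bar p_j/2]$. Treating $|t|\le1/2$ and $|t|>1/2$ separately, we get

$$
|G_j(p_j(1+t))-G_j(p_j)-G_j'(p_j)p_jt|\le C\sqrt{p_j}\,t^2
$$

for $t=\mathrm E_0[\varrho\mid w=j]$. The squares again sum to at most $C\mathrm E_0\varrho^4$. □

We embed the target space of $\mathcal T$ isometrically in $L^2[0,1]$. In (3), the variable $\Lambda$ is recovered from the quadratic variation of $Y$.

## 5. Proofs of Theorems 1–3

### 5.1. Proof of Theorem 1

It suffices to argue along a sequence of centres with $c(\theta_0)\to c$. By (11), we may replace $h$ by $h-\mathrm E_0h$ in (6). The squared norm of the latter is $\langle\vartheta,\Sigma\vartheta\rangle$. So $\mathbb F^{T,\theta_0}$ amounts to observing $N''=n\Lambda/c(\theta_0)$ and then $\mathbb N(N''\Sigma)$. By Proposition 3, $\mathbb E^T$ amounts to observing $N'$ and then $\mathbb I_{N'}$.

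Let $(N_1,N_2)$ be $(N',N'')$ or $(N'',N')$, with distribution functions $F_1,F_2$. Neither depends on $\theta$. For small $\varepsilon>0$ and a uniform variable $V$, couple the two sizes by

$$
N_1=F_1^{-1}(V),\qquad N_2=F_2^{-1}\bigl((V-\varepsilon)\bmod 1\bigr).
$$

Both $F_i^{-1}/n$ converge locally uniformly on $(0,1)$ to the quantile function of $\Lambda/c$, which is positive, continuous and strictly increasing. Hence there is $\eta>0$ such that, for large $T$ and $V\in[2\varepsilon,1-\varepsilon]$, both sizes are of order $n$ and $N_1\ge(1+\eta)N_2$.

Given the experiment of size $N_1$, draw $N_2$ from its conditional law. Apply Proposition 2, with a smaller $\eta$, and add noise to the Gaussian observation to adjust its precision. This simulates the experiment of size $N_2$ with error at most $3\varepsilon+o(1)$. Since $\varepsilon$ is arbitrary, both deficiencies tend to zero. □

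### 5.2. Proof of Theorems 2 and 3

Take $\kappa$ from Proposition 4. Let $\mathbb G^T$ denote (7) or (3). It consists of $N$ and $\Psi(\theta)+N^{-1/2}\dot B$, where $(\Psi,N)$ is $(2\psi_\theta,\,n\Lambda/c(\theta))$ or $(\mathcal T(\theta),\,n\Lambda)$.

*Local form.* By (11) and (12), on $\Theta_T(\theta_0)$ the increment $\Psi(\theta)-\Psi(\theta_0)$ is within $o(n^{-1/2})$ of an isometric image of $h-\mathrm E_0h$, multiplied in the second case by $c(\theta_0)^{-1/2}$. In the first case we may also replace $c(\theta)$ by $c(\theta_0)$, since their ratio tends to one and $\Lambda$ has a density. Subtracting $\Psi(\theta_0)$ and projecting, we find that $\mathbb G^T$ and $\mathbb F^{T,\theta_0}$ are asymptotically equivalent on $\Theta_T(\theta_0)$, uniformly in $\theta_0$. By Theorem 1, so are $\mathbb G^T$ and $\mathbb E^T$.

Put $k=\lceil n/\log n\rceil$.

*From $\mathbb G^T$ to $\mathbb E^T$.* With high probability $N>k$. By adding and subtracting suitable multiples of an independent white noise, split $Y$ into two conditionally independent observations of $\Psi(\theta)$, with precisions $k$ and $N-k$. The first is independent of $N$. The laws of $N-k$ and $N$ are uniformly close in total variation, so the second is, up to $o(1)$, an independent copy of $\mathbb G^T$.

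The first observation contains $\mathbb W_{k'}$, with $k'$ a fixed multiple of $k$. Proposition 4 gives $\hat\theta$ such that $\theta\in\Theta_T(\hat\theta)$ with high probability. Apply to the second observation the local kernel for the centre $\hat\theta$. This is measurable, because $\hat\theta$ takes countably many values. The error is bounded by the supremum of the local errors plus the probability that $\theta\notin\Theta_T(\hat\theta)$, up to $o(1)$. It therefore tends to zero.

*From $\mathbb E^T$ to $\mathbb G^T$.* We have $k\mathrm E_\theta[\zeta\wedge T]=o(T)$. So there is $\varepsilon_T\to0$ such that $e_0,\dots,e_k$ end before $\varepsilon_TT$ with high probability. Compute $\hat\theta$ from $e_1,\dots,e_k$.

The later cycles provide an independent copy of the model, without initial piece, up to time $T'=(1-\varepsilon_T)T$. We have $\Theta_T(\theta_0)\subset\Theta_{T'}(\theta_0)$. Since $v(T')\sim v(T)$, the experiments $\mathbb F^{T',\theta_0}$ and $\mathbb F^{T,\theta_0}$ are close in total variation. Theorem 1 thus gives local kernels from this copy to $\mathbb G^T$, and we conclude as before. □

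## 6. Proof of Proposition 2

By sufficiency, $\mathbb N(J+J')$ is equivalent to the product of $\mathbb N(J)$ and $\mathbb N(J')$. If $\|J'\|\le CM$, then (10) shows that $\mathbb N(J')$ is within $CM^{-1/2}$ of pure noise. Information of this size can therefore be added to or removed from any experiment at vanishing cost.

Let $\Pi$ be the projection onto the eigenvectors of $\Sigma$ with eigenvalue at least $n^{-2}$. Since $\Sigma$ has bounded trace, the range of $\Pi$ has dimension $d_n\le Cn^2$. On this range put

$$
J=\Sigma+(M/n)\,\mathrm{Id}.
$$

By the preceding remark, it suffices to prove the proposition with $J$ in place of $\Sigma$.

### 6.1. Cycles as a Gaussian regression

There is a measurable map from $C[0,1]$ to $\mathcal C$ that sends Wiener measure to $Q_{\theta_0}$. Through it, regard $S$ and $h$ as functionals of the canonical process $Y$. The laws with density $e^h$ with respect to Wiener measure form an experiment equivalent to $\mathbb I_1$, because the cycle is sufficient.

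Put $\bar S=S-\mathrm E_0S$. By Itô's representation theorem,

$$
\Pi\bar S=\int_0^1b_t\,dY_t
$$

for a predictable vector process $b$ that does not depend on $\theta$. The Burkholder–Davis–Gundy inequalities have dimension-free constants, so all moments of $\int_0^1\|b_t\|^2dt$ are uniformly bounded. Set

$$
a_t=b_t1_{\{\int_0^t\|b_s\|^2ds<L\}},\qquad D=\int_0^1a_ta_t^*\,dt,\qquad
\tilde h=\int_0^1\langle\vartheta,a_t\rangle\,dY_t-\tfrac12\langle\vartheta,D\vartheta\rangle .
$$

Then $\operatorname{tr}D\le L$, $\mathrm E_0e^{\tilde h}=1$ and $\mathrm E_0e^{2\tilde h}\le e^{L\|\vartheta\|^2}\le C$. Also $\mathrm E_0e^{2h}\le C$.

The event $\mathcal A=\{\|S\|\le L,\ \int_0^1\|b_t\|^2dt<L\}$ has a complement of negligible probability. On $\mathcal A$, both $h$ and $\tilde h$ are $O(L/M)$, and

$$
h-\tilde h=\mathrm E_0h+R+\tfrac12\langle\vartheta,D\vartheta\rangle,\qquad R=\langle\vartheta,\bar S-\Pi\bar S\rangle .
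$$

We have $\mathrm E_0R^2\le n^{-2}$, and $|R|\le1$ on $\mathcal A$, so $\mathrm E_0R^4\le Cn^{-2}$. The Burkholder–Davis–Gundy inequality now gives

$$
\mathrm E_0\langle\vartheta,D\vartheta\rangle^2\le C\,\mathrm E_0\langle\vartheta,\Pi\bar S\rangle^4\le C(\mathrm E_0h^4+n^{-2}).
$$

Together with (11), this yields $\mathrm E_0(e^{h/2}-e^{\tilde h/2})^2=o(1/n)$.

Squared Hellinger distances are subadditive over products. Concatenating $k$ copies and using Girsanov's theorem, we conclude that $\mathbb I_k$ is asymptotically equivalent to the observation of

$$
dY_t=\langle\vartheta,a_t\rangle\,dt+dW_t,\qquad0\le t\le k, \tag{13}
$$

where $a_t$ is a known predictable functional of $Y$.

### 6.2. Concentration of the design

In (13), the matrices $D_i=\int_{i-1}^ia_ta_t^*dt$ are independent with common mean $\Sigma_\vartheta=\mathrm E_0[e^{\tilde h}D]$. On the range of $\Pi$ we have $\Sigma=\mathrm E_0\int_0^1b_tb_t^*dt$. On $\mathcal A$ we have $a=b$ and $e^{\tilde h}=1+O(L/M)$. Since the integrands are positive matrices and $\mathcal A^c$ contributes negligibly,

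$$
\|J^{-1/2}(\Sigma_\vartheta-\Sigma)J^{-1/2}\|\le CL/M .
$$

We use the matrix Bernstein inequality (Tropp 2012). For independent centred symmetric $d_n\times d_n$ matrices $Z_i$ with $\|Z_i\|\le U$ and $\|\sum_i\mathrm EZ_i^2\|\le s^2$, it states that

$$
\mathrm P\Bigl(\Bigl\|\sum_iZ_i\Bigr\|\ge t\Bigr)\le2d_n\exp\Bigl(-\frac{t^2}{2s^2+2Ut/3}\Bigr).
$$

The matrices $J^{-1/2}D_iJ^{-1/2}$ are positive, have norm at most $nL/M$, and have a mean of norm at most 2. For $\ell$ of them, centred, we can take $U=nL/M$, $s^2=2\ell U$ and $t=\ell/L$. If $\ell\ge n/\log n$, the bound is at most $Cn^2\exp(-L/(C\log n))$. So the average $\hat\Sigma$ of the $D_i$ over any given block of this length satisfies, with high probability,

$$
\|J^{-1/2}(\hat\Sigma-\Sigma)J^{-1/2}\|\le2/L. \tag{14}
$$

### 6.3. From the Gaussian shift to the cycles

Put $\Gamma=(1+\eta)kJ$ and $\Gamma_t=\int_0^ta_sa_s^*ds$. Let $\tau$ be the first time at which $\|\Gamma^{-1/2}\Gamma_t\Gamma^{-1/2}\|=1$, capped at $k$. By (14), $\tau=k$ with high probability. We may therefore switch off the drift in (13) after $\tau$.

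Enlarge this experiment by a vector $Y'$ whose conditional law, given $Y$, is $\mathcal N((\Gamma-\Gamma_\tau)\vartheta,\ \Gamma-\Gamma_\tau)$. The likelihood ratio of the pair is

$$
\exp\bigl(\langle\vartheta,Z\rangle-\tfrac12\langle\vartheta,\Gamma\vartheta\rangle\bigr),\qquad Z=\int_0^\tau a_t\,dY_t+Y'.
$$

Under $\vartheta=0$ this expression has mean one for every vector $\vartheta$ in the range of $\Pi$, since the brackets are bounded. Hence $Z$ has law $\mathcal N(0,\Gamma)$ under $\vartheta=0$, and the enlarged experiment is exactly equivalent to $\mathbb N(\Gamma)$. Discarding $Y'$ proves the first assertion.

### 6.4. From the cycles to the Gaussian shift

Fix an integer $m$ such that $\sqrt n\,(2/L)^m\to0$. Split $[0,k]$ into consecutive blocks of lengths $k_1,\dots,k_m$, with $k_j=\lceil n/\log n\rceil$ for $j\ge2$. Then $k_1\sim k$.

To block $j$, append observations of the form (13) along the coordinate axes, with total design $k_j(M/n)\mathrm{Id}$. As noted above, they can be supplied at vanishing cost. Now use the coordinates $u=J^{1/2}\Pi\vartheta$, and replace $a_t$ by $J^{-1/2}a_t$. Set

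$$
A_j=\frac1{k_j}\int_{\text{block }j}a_ta_t^*\,dt,\qquad Z_j=\frac1{k_j}\int_{\text{block }j}a_t\,dY_t .
$$

By (14), $\|A_j-\mathrm{Id}\|\le2/L$ for all $j$, with high probability.

Define $R_0=\mathrm{Id}$, $R_j=R_{j-1}(\mathrm{Id}-A_j)$ and $\hat u=\sum_{j=1}^mR_{j-1}Z_j$. The drift terms telescope, so

$$
\hat u=u-R_mu+\mathcal M,\qquad \mathcal M=\sum_{j=1}^m\frac{R_{j-1}}{k_j}\int_{\text{block }j}a_t\,dW_t .
$$

Each $R_{j-1}$ is known before block $j$ starts. Thus $\mathcal M$ is the terminal value of a continuous martingale, with the observable bracket

$$
V=\sum_jR_{j-1}A_jR_{j-1}^*/k_j.
$$

With high probability, $\|V\|\le(1+o(1))/k$ and $\sqrt k\,\|R_mu\|=o(1)$.

Put $s=(1+\eta/2)/k$. With independent standard Gaussian vectors $\xi,\xi'$, output

$$
\hat u+(s\,\mathrm{Id}-V)_+^{1/2}\xi+(\eta/2k)^{1/2}\xi'.
$$

To find its law, stop the martingale when the norm of its bracket reaches $s$. With high probability this changes nothing. For the stopped martingale and bracket, the exponential martingale shows that $\mathcal M+(s\,\mathrm{Id}-V)^{1/2}\xi$ has exactly the law $\mathcal N(0,s\,\mathrm{Id})$. Conditionally on everything except $\xi'$, deleting the term $R_mu$ costs at most $C\sqrt k\,\|R_mu\|$ in total variation.

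The output is therefore within $o(1)$ of $\mathcal N(u,(1+\eta)k^{-1}\mathrm{Id})$. This is $\mathbb N(kJ/(1+\eta))$, which is more informative than $\mathbb N((1-\eta)kJ)$. □

## Appendix

### A.1. Proof of Proposition 4

Split the observation into two independent halves, one for each step.

*Step 1: a rough estimator.* In $\mathbb I_k$, use Lemma 1. In $\mathbb W_k$, maximize the likelihood over a $k^{-1/8}$-net of $\{\psi_\theta\}$. The net has log-cardinality at most $Ck^{3/4}$, so a Gaussian union bound gives an error of at most $Ck^{-1/8}$. By (4) and (8), in both cases we obtain $\theta_1$ with $\|\theta_1-\theta\|<\varepsilon=k^{-\gamma/10}$, with high probability.

*Step 2: refinement.* We use a minimum distance estimator in the manner of Yatracos (1985), with one class of sets for each amplitude. Condition on $\theta_1$, and put

$$
Q=Q_{\theta_1},\qquad \rho=\sqrt\varepsilon,\qquad \mathcal C'=\{\|S\|\le1/\rho\}.
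$$

We consider only parameters within $\varepsilon$ of $\theta_1$. For these, $|\log(q_\theta/q_{\theta_1})|\le\rho$ on $\mathcal C'$.

For $A\subset\mathcal C'$, set $m_\theta(A)=\int_A(q_\theta/q_{\theta_1})^b\,dQ$, with $b=1$ in $\mathbb I_k$ and $b=1/2$ in $\mathbb W_k$. Let $\hat m(A)$ be the empirical frequency of $A$ in the first case, and $\langle Y,\psi_{\theta_1}1_A\rangle$ in the second. Bernstein's inequality, or the Gaussian tail bound, shows that with probability at least $1-2e^{-z}$,

$$
|\hat m(A)-m_\theta(A)|\le C\bigl(\sqrt{Q(A)z/k}+z/k\bigr). \tag{15}
$$

The dual Sudakov inequality (Ledoux and Talagrand 1991, Section 3.3) states that the Euclidean unit ball is covered by $\exp(C(\mathrm E\|\xi\|_*/t)^2)$ balls of radius $t$ for a seminorm $\|\cdot\|_*$, where $\xi$ is standard Gaussian. We apply it with

$$
\|u\|_*=\|\langle u,S\rangle1_{\mathcal C'}\|_{L^p(Q)},\qquad p=2\log k,
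$$

for which $\mathrm E\|\xi\|_*\le\sqrt p/\rho$. The bound extends to $\mathcal H$, because finite-dimensional projections of $S$ converge to $S$ in $L^p(Q)$.

For each dyadic $t\in[1/k,\rho]$, we thus obtain a finite class $\mathcal G_t$ of functions with two properties. First,

$$
\log|\mathcal G_t|+\log k\le z_t:=C\rho^2t^{-2}\log k .
$$

Second, every $\langle u,S\rangle1_{\mathcal C'}$ with $\|u\|\le2\varepsilon$ is within $t/(2e)$ in $L^p(Q)$ of some $g\in\mathcal G_t$. By Markov's inequality it is then within $t/2$ of $g$ outside a set of $Q$-measure $k^{-2}$.

With high probability, (15) holds with $z=z_t$ for all these $t$ and all sets $A=\{g>t\}\cap\mathcal C'$, $g\in\mathcal G_t$. Let $\hat\theta$ be the first point of the countable dense set, within $\varepsilon$ of $\theta_1$, that satisfies these inequalities with $2C$ in place of $C$. By continuity, it exists on that event.

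Put $h=\langle\theta-\hat\theta,S\rangle1_{\mathcal C'}$, and let $A$ correspond to its approximant in $\mathcal G_t$. Up to a set of measure $k^{-2}$, we have $\{h>2t\}\subset A\subset\{h>t/2\}$. Therefore

$$
tQ(A)\le C\bigl(m_\theta(A)-m_{\hat\theta}(A)\bigr)+Ck^{-2}\le C\bigl(\sqrt{Q(A)z_t/k}+z_t/k\bigr).
$$

It follows that $Q(A)\le Cz_t/(kt^2)$, and so

$$
t^4Q(h>2t)\le C\rho^2(\log k)/k.
$$

The same bound holds for $-h$. Since $|h|\le2\rho$, summing over $t$ gives $\int h^4dQ\le C\varepsilon(\log k)^2/k$. Finally, $Q_{\hat\theta}\le2Q$ on $\mathcal C'$, and by (4) the complement contributes $O(k^{-2})$. Any $\kappa<\gamma/20$ will do. □

### A.2. Proof of Corollary 1

For Assumption B we use the following criterion. Let $\Phi$ be increasing, tend to zero at zero, and be regularly varying there with index $\alpha<1$. Suppose that, as $\lambda\to0$,

$$
\mathrm E_\theta(1-e^{-\lambda\zeta})/\Phi(\lambda)\to\mathrm E_\theta w,\qquad
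\sup_\theta\mathrm E_\theta\bigl[(1+\|S\|)(1-e^{-\lambda\zeta})\bigr]\le C\Phi(\lambda). \tag{16}
$$

Then (5) holds with $v(t)=\Gamma(1-\alpha)/\Phi(1/t)$ and $c(\theta)=\mathrm E_\theta w$, provided the latter is positive. This follows from the Tauberian theorem (Bingham *et al.* 1987, Corollary 8.1.7) and from $1_{\{\zeta>t\}}\le2(1-e^{-\zeta/t})$.

The diffusion is recurrent. Let $e_0$ end at the first visit to $r$, and let a cycle run from $r$ to $-r$ and back to $r$. Let $A$ be the time that a cycle spends in $[-r,r]$, and let $w$ be the average of its local times at $\pm r$.

On $[-r,r]$, the scale and speed densities are bounded above and below, uniformly in $f$. Hence the mean occupation density of a cycle is bounded above and below there. By Kac's moment formula, $A$ and $w$ have a uniformly bounded exponential moment.

*Assumption A.* Fix $s\in(1/2,\beta)$. The space $H^s(\mathbb R)$ is an algebra, and has a reproducing kernel $k_x$ of bounded norm. By Girsanov's theorem, the first identity in (4) holds in $\mathcal H=H^s\times H^s$ with

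$$
\theta=(f,-f^2/2),\qquad S=\Bigl(\int_0^\zeta1_{\{|X_t|\le r\}}k_{X_t}\,dX_t,\ \int_0^\zeta1_{\{|X_t|\le r\}}k_{X_t}\,dt\Bigr).
$$

The finite variation parts of $S$ have norm at most $CA$. Its martingale part $\mathcal M$ has scalar bracket at most $CA$. Since $\cosh(\lambda\|\mathcal M\|)e^{-\lambda^2\langle\mathcal M\rangle/2}$ is a supermartingale, the Cauchy–Schwarz inequality gives the exponential moment of $\|S\|$.

For two drifts $f_1,f_2$ with parameters $\theta_1,\theta_2$, the lower bound on the occupation density and interpolation give

$$
\|f_1-f_2\|_{L^2}^2\le CK(\theta_1,\theta_2),\qquad
\|\theta_1-\theta_2\|\le C\|f_1-f_2\|_{L^2}^{1-s/\beta}.
$$

The divergence between the laws of $e_0$ is at most $C\|f_1-f_2\|_\infty^2$.

*Assumptions B and C.* Condition on the path watched only while it is in $[-r,r]$; this determines $S$, $A$ and $w$. By Itô's excursion theory, the exterior excursions form Poisson processes in the local times at $\pm r$. For $|x|>r$, the Laplace transform of the entrance time into $[-r,r]$ is proportional to $|x|^\alpha K_\alpha(\sqrt{2\lambda}|x|)$, where $K_\alpha$ is the modified Bessel function. Therefore the conditional mean of $e^{-\lambda\zeta}$ is $e^{-\lambda A-w\Phi(\lambda)}$, with

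$$
\Phi(\lambda)=\sqrt{2\lambda}\,\frac{K_{1-\alpha}(r\sqrt{2\lambda})}{K_\alpha(r\sqrt{2\lambda})}.
$$

At zero, $\Phi$ is asymptotic to a constant times $\lambda^\alpha$ if $\alpha>0$, and to a constant times $1/\log(1/\lambda)$ if $\alpha=0$. In particular $\lambda=o(\Phi(\lambda))$, and (16) follows. For $\alpha=1/2$ we have $\Phi(\lambda)=\sqrt{2\lambda}$, which gives the law of $v(T)\Lambda$ stated in Section 2.4. □

### A.3. Proof of Corollary 2

*A common form.* In both cases the transition density can be written

$$
p_\theta(x,y)=p(y-x)e^{\langle\theta,s(x,y)\rangle},
$$

where $s$ is locally bounded and vanishes for $|x|>r$.

In case (a), $p$ is standard Gaussian, and the exponent is a combination of $1$, $y-x$ and $|y-x|^2$. Its coefficients are smooth functions of $(f(x),g(x))$ that vanish at the origin, so they are bounded in $H^\beta$. We take them as $\theta$, in a product of spaces $H^{\beta'}$ with $d/2<\beta'<\beta$. Then $s(x,y)=k_x\otimes(1,y-x,|y-x|^2)$ for $|x|\le r$.

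In case (b), we take $\mathcal H=H^{\beta'}(\mathbb R^{2d})$ with $d<\beta'<\beta$, and $s(x,y)=k_{(x,y)}1_{\{|x|,|y|\le r\}}$.

In both cases $\|s(x,y)\|+|y|$ has an exponential moment under $p_\theta(x,\cdot)$, uniformly in $\theta$ and for bounded $x$. Moreover,

$$
\|\theta-\theta'\|_{L^2}^2\le C\int_{|x|\le r}\int p_\theta\log(p_\theta/p_{\theta'})\,dy\,dx . \tag{17}
$$

In (a) this follows from the formula for the divergence of Gaussian laws. In (b) it follows from the Hellinger lower bound on the divergence.

*Cycles.* Take a ball $\mathcal B_0$ disjoint from $\{|x|\le r\}$, and a ball $\mathcal B$ containing both. Let $\nu$ be the uniform density on $\mathcal B_0$. There is $\varepsilon>0$ with $p(y-x)\ge\varepsilon\nu(y)$ for $x\in\mathcal B_0$. Following Nummelin (1984), mark a transition from $x\in\mathcal B_0$ to $y$ with probability $\varepsilon\nu(y)/p(y-x)$. This does not involve $\theta$, so it does not change the experiment. Each marked transition starts a new independent cycle, and $S$ is the sum of $s(X_k,X_{k+1})$ over a cycle.

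Outside $\mathcal B$ the chain moves as a recurrent random walk. From any point of $\mathcal B$ it regenerates within two steps with probability bounded below. Let $t_0=0<\dots<t_{\ell-1}$ be the visits of a cycle to $\mathcal B$, let $t_\ell=\zeta$, and put $Y_j=X_{t_j+1}$. Then $\ell$ has a geometric tail, and

$$
R=\sum_{j<\ell}\bigl(1+\|s(X_{t_j},Y_j)\|+|Y_j|\bigr)
$$

has an exponential moment, uniformly in $\theta$ and in the starting point. This gives the moment bound in (4) and the condition on $e_0$. The mean occupation density of a cycle is bounded below on $\{|x|\le r\}$, as its first step shows. So (17) and interpolation give the last condition in (4).

*The tail.* Choose a smooth even probability density $\varphi$, supported in $\mathcal B$, with $\hat\varphi\ge0$. For $z\in[1/2,1)$, its discounted potential for the unperturbed walk is

$$
G_z(y)=(2\pi)^{-d}\int\frac{\hat\varphi(u)\cos(u\cdot y)}{1-z\hat p(u)}\,du .
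$$

As $z\to1$, $G_z(0)$ is asymptotic to a constant times $(1-z)^{-1/2}$ if $d=1$, and to a constant times $\log(1/(1-z))$ if $d=2$.

We have $1-z\hat p(u)\ge\min(1,|u|^2)/C$. Hence $a_z(y)=G_z(0)-G_z(y)$ lies in $[0,C(1+|y|^2)]$ and converges locally uniformly to a function $a$. The integral of $\hat\varphi/(1-\hat p)$ diverges at the origin, so the Riemann–Lebesgue lemma shows that $a(y)\to\infty$ as $|y|\to\infty$.

Let $\tau\ge0$ be the entrance time into $\mathcal B$. From $G_z(y)=\mathrm E_y[z^\tau G_z(X_\tau)]$ we obtain

$$
G_z(0)(1-\mathrm E_yz^\tau)=a_z(y)-\mathrm E_y[z^\tau a_z(X_\tau)]\ \to\ \omega(y):=a(y)-\mathrm E_ya(X_\tau). \tag{18}
$$

The left-hand side lies in $[0,C(1+|y|^2)]$. The function $\omega$ vanishes on $\mathcal B$ and is positive for large $|y|$.

Set $w=\sum_{j<\ell}\omega(Y_j)$. Its last term vanishes, so $w$ is a function of the cycle, and $w\le CR^2$. Its first term has a positive mean that does not depend on $\theta$. Now

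$$
1-z^\zeta=\sum_{j<\ell}z^{t_j}(1-z^{t_{j+1}-t_j}).
$$

The Markov property at $t_j+1$, (18) and dominated convergence give $G_z(0)\mathrm E_\theta(1-z^\zeta)\to\mathrm E_\theta w$.

For the weighted bound, multiply the $j$th term by $R\ge1+\|S\|$. The summands of $R$ after the $j$th have a total conditional mean at most $C$, given the past at $t_{j+1}$. The others are known at time $t_j+1$. Hence

$$
G_z(0)\,\mathrm E_\theta[R(1-z^\zeta)]\le C\,\mathrm E_\theta R^3\le C .
$$

This proves (16), with $\Phi(\lambda)$ a constant times $\sqrt\lambda$ or $1/\log(1/\lambda)$. Multiplying $w$ by a constant gives the stated $v$. □

### A.4. Proof of Proposition 1

We adapt the sign-guessing argument of Brown and Zhang (1998). Choose $\varepsilon>0$ with $(1+\varepsilon)\beta<d/2$. Divide a fixed cube in $\{|x|\le r\}$ into $m\sim n^{1+\varepsilon}$ equal cubes. Let $f_j$ be a fixed smooth bump, rescaled to the $j$th cube and to height $n^{-1/2}$. For $\sigma\in\{-1,1\}^m$, put $f_\sigma=\sum_j\sigma_jf_j$. Then

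$$
\|f_\sigma\|_{H^\beta}\le Cn^{-1/2}m^{\beta/d}\to0,\qquad \mathrm E_0h^4\le Cn^{-2},
$$

so all the $f_\sigma$ lie in $\Theta_T(0)$ for large $T$.

Give $\sigma$ the uniform prior. Say that a guess $\hat\sigma\in\{-1,1\}^m$ succeeds if $\sum_j\hat\sigma_j\sigma_j>0$. Write

$$
U_j=\sum_kf_j(X_k)\cdot(X_{k+1}-X_k).
$$

*The Gaussian experiment.* With the sums taken over one cycle, $h=\sum_j\sigma_jU_j+O(1/n)$ in $L^2(Q_0)$. The mean occupation measure of the unperturbed cycle is a multiple of Lebesgue measure. So the $U_j$ are orthogonal, with a common variance of order $1/(nm)$. Given $\Lambda$, experiment (6) thus provides, up to $o(1)$, independent unit-variance Gaussian variables with means $\sigma_j\,b\sqrt{\Lambda/m}$, for a constant $b>0$. By the central limit theorem, taking their signs succeeds with a limiting probability greater than $1/2$.

*The chain.* Now take the sums up to time $T$. Under the posterior, the $\sigma_j$ are independent with means $\tanh U_j$.

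The first step of a cycle and its ensuing excursion outside $\mathcal B$ do not involve $f$. So (18) and the Tauberian theorem give $Q_f(\zeta>T)\ge1/(Cn)$. Hence $N_T$, and with it the number of visits to $\mathcal B$, is $O_P(n)$, uniformly in $\sigma$.

Only $O_P(n)$ of the $U_j$ are therefore non-zero. Stopping after a large multiple of $n$ visits shows that their martingale parts have a sum of squares $O_P(1)$, and that their drift parts have a sum of absolute values $O_P(1)$. Thus

$$
\sum_j|U_j|=O_P(\sqrt n)=o_P(\sqrt m).
$$

For any guess, $\sum_j\hat\sigma_j\sigma_j$ has posterior mean $o_P(\sqrt m)$ and posterior variance $m-O_P(n)$. By the Berry–Esseen theorem, the best probability of success tends to $1/2$.

The two Bayes risks stay apart for a loss bounded by one, so the deficiency does not tend to zero. □
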